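\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{An elementary proof of the quantum entropy power inequality\\
for beamsplitters via photon loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy power inequality bounds the entropy of a sum of independent
signals from below. K\"onig and Smith found its analog for two independent
$n$-mode bosonic states combined at a beamsplitter. Their proof and its later
refinements add noise to the inputs and follow the entropies to infinite
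temperature. We instead attenuate the inputs until only the vacuum is left.
Attenuation respects a photon-number cutoff, so the argument becomes a
calculation with finite matrices, and it ends where all entropies are zero.
It rests on one differentiation and the expansion of one square. It needs
neither the data processing inequality, nor entropy asymptotics, nor a
regularity theory for Fisher information. After removing the cutoff, we
obtain the linear and the exponential inequality for every transmissivity and
all pairs of independent $n$-mode states, with no smoothness or energy
assumption.
\end{abstract}

\section{Introduction}

\subsection{The entropy power inequality: formulation}
Shannon's entropy power inequality~\cite{Shannon} says that independent random
vectors $X,Y$ in $\mathbb{R}^d$ with well-defined differential entropies obey
\begin{align*}
e^{2H(\sqrt{\lambda}X+\sqrt{1-\lambda}Y)/d}\geq
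\lambda e^{2H(X)/d}+(1-\lambda)e^{2H(Y)/d}\qquad\text{for }0<\lambda<1\ .
\end{align*}
In quantum optics, the amplitudes of two fields are added with these weights
by a beamsplitter of transmissivity~$\lambda$. Write
$\rho\boxplus_\lambda\sigma$ for its output when the inputs are independent
$n$-mode states $\rho$ and~$\sigma$, and let $S(\rho)=-\tr\rho\log\rho$ be the
von Neumann entropy, with natural logarithms. The quantum entropy power
inequalities are
\begin{align}
e^{S(\rho\boxplus_\lambda\sigma)/n}&\geq
\lambda e^{S(\rho)/n}+(1-\lambda)e^{S(\sigma)/n}\ ,\tag{qEPI}\label{eq:exp}\\
S(\rho\boxplus_\lambda\sigma)&\geq
\lambda S(\rho)+(1-\lambda)S(\sigma)\ .\tag{qEPI$'$}\label{eq:lin}
\end{align}
The main results of K\"onig and Smith~\cite{KS} are~\eqref{eq:lin} for
all~$\lambda$ and~\eqref{eq:exp} for $\lambda=1/2$. De~Palma, Mari and
Giovannetti~\cite{DMG} extended~\eqref{eq:exp} to all~$\lambda$. We give a
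short proof of both inequalities for all $0<\lambda<1$, all~$n$ and all
states $\rho,\sigma$, including those of infinite energy or entropy. (For
$\lambda\in\{0,1\}$ the output is one of the inputs and there is nothing to
prove.)

\subsection{Earlier proofs: a sketch}
The argument of~\cite{KS,DMG} follows Stam~\cite{Stam} and
Blachman~\cite{Blachman}. The states evolve under a quantum diffusion, and
three things have to be established.
\begin{enumerate}[(i)]
\item {\bf Regularity.} The entropy must be differentiable along the
diffusion, with a Fisher information as its derivative. Diffusion immediately
populates all photon numbers, so this is a question about unbounded operators.
In~\cite{KS,DMG}, sufficient smoothness is assumed. De~Palma and
Trevisan~\cite{DT} settled the matter for states of finite energy. They
introduced an integral Fisher information and proved that it is continuous and
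concave in time.
\item {\bf Stam's inequality.} The Fisher information of the output is bounded
by that of the inputs. In~\cite{KS,DMG,DT}, this is deduced from the data
processing inequality, which is equivalent to strong subadditivity. Beigi and
Mehrabi~\cite{BM} gave a Hilbert space argument with score operators, which
also covers several inputs.
\item {\bf Asymptotics.} All three entropies diverge under diffusion, and they
must be determined up to~$o(1)$. In~\cite{KS}, this uses the $Q$-function, the
extremality of Gaussian states and a majorization theorem for symplectic
eigenvalues. Later proofs obtain the estimate in other ways~\cite{DMG,DT}, but
still need it.
\end{enumerate}
Two recent preprints go beyond~\eqref{eq:exp}. One proves the entropy
photon-number inequality for finite-energy states~\cite{EPnI}, and the other
the sharp quantum Young inequality~\cite{QX}. Both analyze the optimizers of
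regularized variational problems and are considerably more involved than the
diffusion proof.

\subsection{The proof by photon loss: elements}
We keep Stam's plan of finding a quantity that is monotone along an evolution,
but replace diffusion by attenuation. Let $\rho_x$ be the state obtained
from~$\rho$ when each photon survives with probability~$1/x$. The three steps
then change as follows.
\begin{enumerate}[(i)]
\item {\bf Regularity is a matter of finite matrices.} If $\rho$ has at most
$M$ photons, so does~$\rho_x$. We work with such states and pass to the limit
only in the final inequality.
\item {\bf Stam's inequality is the positivity of a square.} Loss can raise or
lower the entropy. However, the relation $[a,a^\dagger]=1$ shows that the
derivative of $S(\rho_x)+n\log x$ is an integral of squared norms of score
operators. The score of the output is a projection of the scores of the
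inputs.
\item {\bf No asymptotic estimate is needed.} As $x\to\infty$, the state
$\rho_x$ tends to the vacuum and its entropy tends to~$0$.
\end{enumerate}
To reach~\eqref{eq:exp}, the two inputs must be attenuated at different rates.
This does not commute with a fixed beamsplitter, and we compensate by letting
the transmissivity vary along the evolution.

Several ingredients come from earlier work. The projection of scores is
Blachman's~\cite{Blachman}. Its quantum form in Section~\ref{sec:stam} is the
technique that Beigi and Mehrabi~\cite{BM} applied to the Fisher information
of diffusion; the underlying treatment of monotone metrics is found in
Lesniewski and Ruskai~\cite{LR}. The linear form of~\eqref{eq:exp} with a
second weight~$\mu$, which makes Blachman's differential equation unnecessary,
is taken from~\cite{DT} and goes back classically to Lieb~\cite{Lieb}. Entropy
production under loss was studied in~\cite{DTG,HKV}. The classical relatives
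of our evolution are the variation of the signal-to-noise ratio in Verd\'u and
Guo~\cite{VG} and the thinning of integer-valued variables in Yu and
Johnson~\cite{YJ}. What we have not found in the literature is the Stam
inequality for the entropy production of loss, and its combination with a
varying transmissivity to prove~\eqref{eq:exp}. We do not treat the
conditional and amplifier inequalities of~\cite{DMG,DT}.

No result of these papers is used below. The proof relies only on linear
algebra, calculus, Fatou's lemma and dominated convergence.

\section{Basic definitions}

\subsection{States with finitely many photons}
Let $\cH$ be the Hilbert space of $n$ modes, with number basis
$\{\ket{m}\}_{m\in\mathbb{N}_0^n}$ and annihilation operators $a_1,\ldots,a_n$
satisfying $[a_i,a_j^\dagger]=\delta_{ij}$. Let $N=\sum_ja_j^\dagger a_j$, and
let $P_M$ project onto the finite-dimensional subspace where $N\leq M$. We
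call an operator~$A$ \emph{finite} if $A=P_MAP_M$ for some~$M$, and likewise
on $\cH\otimes\cH$. Multiplying a finite operator by $a_j$ or $a_j^\dagger$
gives a finite operator. Thus the traces in
Sections~\ref{sec:loss}--\ref{sec:stam} are finite sums.

For finite $A$ and $\xi\in\mathbb{C}^n$, define the generating function of
normally ordered moments,
\begin{align*}
\phi_A(\xi)=\tr\big(e^{\bar\xi\cdot a}A\,e^{\xi\cdot a^\dagger}\big)
=\sum_{m,m'}\frac{\bar\xi^{m}\xi^{m'}}{m!\,m'!}
\tr\big(A\,(a^\dagger)^{m'}a^{m}\big)\ .
\end{align*}
It is a polynomial in $\xi$ and~$\bar\xi$, and the linear map
$A\mapsto\phi_A$ is injective. Indeed, if $\bra{m}A\ket{m'}$ is a nonzero
entry with $|m|+|m'|$ maximal, then the coefficient of $\bar\xi^m\xi^{m'}$ is
$\bra{m}A\ket{m'}/\sqrt{m!\,m'!}$. The vacuum has $\phi=1$.

\subsection{The beamsplitter}
On $\cH\otimes\cH$, write $a_j$ and $b_j$ for the annihilation operators of
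the first and second factor. The beamsplitter $U=U_\lambda$ is the unitary
that fixes the vacuum and satisfies
\begin{align}
U^\dagger a_jU=\sqrt{\lambda}\,a_j+\sqrt{1-\lambda}\,b_j\ ,\qquad
U^\dagger b_jU=\sqrt{1-\lambda}\,a_j-\sqrt{\lambda}\,b_j\ .\label{eq:U}
\end{align}
This substitution is an involution, so $U=U^\dagger$. As in~\cite{KS}, set
\begin{align*}
\cE_\lambda(\Omega)=\tr_2U\Omega U^\dagger\ ,\qquad
\rho\boxplus_\lambda\sigma=\cE_\lambda(\rho\otimes\sigma)\ .
\end{align*}
Since $U$ conserves the total photon number, finite inputs have a finite
output. For such inputs, \eqref{eq:U} gives
\begin{align}
\phi_{\rho\boxplus_\lambda\sigma}(\xi)=
\phi_\rho(\sqrt{\lambda}\,\xi)\,\phi_\sigma(\sqrt{1-\lambda}\,\xi)\ .
\label{eq:product}
\end{align}
Because $\tr_2[b_j,\,\cdot\,]=0$, it also gives, for finite~$\Omega$,
\begin{align}
\cE_\lambda([a_j,\Omega])=\sqrt{\lambda}\,[a_j,\cE_\lambda(\Omega)]\ ,\qquad
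\cE_\lambda([b_j,\Omega])=\sqrt{1-\lambda}\,[a_j,\cE_\lambda(\Omega)]\ .
\label{eq:commutators}
\end{align}

\section{Photon loss}\label{sec:loss}
For a finite state $\rho$ and $x\geq1$, define
$\rho_x=\rho\boxplus_{1/x}\proj{0}$. By~\eqref{eq:product}, loss simply
rescales the generating function:
\begin{align}
\phi_{\rho_x}(\xi)=\phi_\rho(\xi/\sqrt{x})\ .\label{eq:scaling}
\end{align}
The following consequences are standard.

\begin{lemma}\label{lem:loss}
Let $\rho=P_M\rho P_M$ be a state. Then $\rho_x=P_M\rho_xP_M$ is a polynomial
in $x^{-1/2}$, with $\rho_1=\rho$ and $\rho_x\to\proj{0}$ as $x\to\infty$. In
particular, $S(\rho_x)$ is continuous in~$x$ and tends to~$0$. Moreover,
\begin{align}
x\frac{d\rho_x}{dx}=\sum_j\Big(a_j\rho_xa_j^\dagger
-\tfrac12a_j^\dagger a_j\rho_x-\tfrac12\rho_xa_j^\dagger a_j\Big)\ .
\label{eq:master}
\end{align}
\end{lemma}
\begin{proof}
The support is preserved because $U$ conserves photon number. The polynomial
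dependence and the two endpoints follow from~\eqref{eq:scaling}, since
$A\mapsto\phi_A$ is linear and injective.

It suffices to test~\eqref{eq:master} against each monomial
$G=(a^\dagger)^{m'}a^m$. Let $d=|m|+|m'|$. By~\eqref{eq:scaling},
$\tr\rho_xG=x^{-d/2}\tr\rho G$, so the left side gives
$-\frac d2\tr\rho_xG$. The right side gives
$-\frac12\sum_j\tr\rho_x\big(a_j^\dagger[a_j,G]+[G,a_j^\dagger]a_j\big)$. The
two agree because $a_j^\dagger[a_j,G]=m_j'G$ and $[G,a_j^\dagger]a_j=m_jG$.
\end{proof}

\begin{lemma}[Compatibility with the beamsplitter]\label{lem:compat}
Let $\rho,\sigma$ be finite states, $0<\lambda<1$ and $x,y\geq1$. Then
\begin{align*}
(\rho\boxplus_\lambda\sigma)_z=\rho_x\boxplus_\nu\sigma_y\ ,\qquad
\text{where }z=\lambda x+(1-\lambda)y\text{ and }\nu=\lambda x/z\ .
\end{align*}
\end{lemma}
\begin{proof}
We have $\nu/x=\lambda/z$ and $(1-\nu)/y=(1-\lambda)/z$. Hence both sides have
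the generating function
$\phi_\rho(\sqrt{\lambda/z}\,\xi)\,\phi_\sigma(\sqrt{(1-\lambda)/z}\,\xi)$.
\end{proof}

\section{A de Bruijn identity for photon loss}\label{sec:debruijn}
Let $\rho$ be a finite state and $0<r<1$. On bounded operators, consider the
positive semidefinite Hermitian form
\begin{align*}
\langle A,B\rangle_{\rho,r}=r\tr(\rho A^\dagger B)+(1-r)\tr(\rho BA^\dagger)
=\tr A^\dagger\big(rB\rho+(1-r)\rho B\big)\ ,
\end{align*}
with seminorm $\|\cdot\|_{\rho,r}$. Diagonalize $\rho$ on the range of~$P_M$
and add the remaining number states. This gives an orthonormal eigenbasis
$\{\ket{e_k}\}$ with eigenvalues~$p_k$. The \emph{score} $L_{\rho,r,j}$ is the
finite operator with entries
\begin{align*}
\bra{e_k}L_{\rho,r,j}\ket{e_l}=
\frac{p_l-p_k}{rp_l+(1-r)p_k}\,\bra{e_k}a_j\ket{e_l}\ ,
\end{align*}
where $0/0=0$. By construction,
\begin{align}
rL_{\rho,r,j}\,\rho+(1-r)\rho\,L_{\rho,r,j}=[a_j,\rho]\ ,\label{eq:score}
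\end{align}
which is the analog of the equation $Lf=f'$ for the score of a probability
density~$f$. With $w_{kl}=\sum_j|\bra{e_k}a_j\ket{e_l}|^2$, the Fisher
information that we need is
\begin{align}
K(\rho):=\sum_j\int_0^1(1-r)\,\|L_{\rho,r,j}\|_{\rho,r}^2\,dr
=\sum_{k,l}\int_0^1w_{kl}\,\frac{(1-r)(p_l-p_k)^2}{rp_l+(1-r)p_k}\,dr
\ \in[0,\infty]\ .\label{eq:K}
\end{align}
The weight $1-r$ comes from Taylor's formula with integral remainder for the
function $p\log p$. For $p_k>0$ and $p_l\geq0$, that formula reads
\begin{align}
\int_0^1\frac{(1-r)(p_l-p_k)^2}{rp_l+(1-r)p_k}\,dr
=p_l\log\frac{p_l}{p_k}+p_k-p_l\ .\label{eq:taylor}
\end{align}

\begin{theorem}[de Bruijn identity]\label{thm:debruijn}
Let $\rho$ be a finite state and $h_\rho(x)=S(\rho_x)+n\log x$. For all but
finitely many $x>1$, the function $h_\rho$ is differentiable at~$x$ and
\begin{align*}
x\,h_\rho'(x)=K(\rho_x)<\infty\ .
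\end{align*}
\end{theorem}
\begin{proof}
The minors of $\rho_x$ are polynomials in $x^{-1/2}$, so its rank is constant
outside a finite set. Fix $x>1$ outside this set, and let $e_k,p_k,w_{kl}$
refer to~$\rho_x$. The diagonal entries of~\eqref{eq:master} are
\begin{align}
v_k:=x\bra{e_k}\frac{d\rho_x}{dx}\ket{e_k}=\sum_l(w_{kl}p_l-w_{lk}p_k)\ .
\label{eq:rate}
\end{align}
If $p_k=0$, the nonnegative function $u\mapsto\bra{e_k}\rho_u\ket{e_k}$ has a
minimum at $u=x$. Then $v_k=0$, and so $w_{kl}p_l=0$ for all~$l$. Pairs
$(k,l)$ with $p_k=0$ therefore contribute nothing to~\eqref{eq:K} or to the
sums below. We write $\sum'$ for a sum restricted to $p_k>0$.

Since the rank is constant near~$x$, the nonzero eigenvalues stay away
from~$0$ there. Hence $S(\rho_u)=\tr f(\rho_u)$ for $u$ near~$x$, where $f$ is
smooth, vanishes near~$0$, and equals $-p\log p$ near the nonzero~$p_k$. Using
$\frac{d}{dx}\tr f(\rho_x)=\tr\big(f'(\rho_x)\frac{d\rho_x}{dx}\big)$, then
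$\sum_kv_k=0$ and~\eqref{eq:rate}, we get
\begin{align*}
x\frac{d}{dx}S(\rho_x)=-\sideset{}{'}\sum_kv_k(1+\log p_k)
=\sideset{}{'}\sum_{k,l}w_{kl}\,p_l\log\frac{p_l}{p_k}\ .
\end{align*}
The commutation relations give
\begin{align*}
n=\sum_j\tr\rho_x(a_ja_j^\dagger-a_j^\dagger a_j)
=\sideset{}{'}\sum_{k,l}w_{kl}\,(p_k-p_l)\ .
\end{align*}
Add the last two equations and apply~\eqref{eq:taylor}.
\end{proof}

\section{A Fisher information inequality for the beamsplitter}\label{sec:stam}

\begin{theorem}[Stam inequality]\label{thm:stam}
Let $\rho,\sigma$ be finite states and $0<\lambda,\mu<1$. Then
\begin{align*}
K(\rho\boxplus_\lambda\sigma)\leq
\frac{\mu^2}{\lambda}K(\rho)+\frac{(1-\mu)^2}{1-\lambda}K(\sigma)\ .
\end{align*}
\end{theorem}
\begin{proof}
Fix $r$ and $j$ and drop them from the notation. Let
$\Omega=\rho\otimes\sigma$ and $\omega=\cE_\lambda(\Omega)$. Regard the three
scores as operators on $\cH\otimes\cH$:
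\begin{align*}
A=L_\rho\otimes I\ ,\qquad B=I\otimes L_\sigma\ ,\qquad
C=U^\dagger(L_\omega\otimes I)U\ .
\end{align*}
As $\rho,\sigma,\omega$ are the corresponding reduced states of~$\Omega$, we
have $\|A\|_\Omega=\|L_\rho\|_\rho$, $\|B\|_\Omega=\|L_\sigma\|_\sigma$ and
$\|C\|_\Omega=\|L_\omega\|_\omega$. By~\eqref{eq:score}, every bounded~$T$
satisfies
\begin{align*}
\langle T,A\rangle_\Omega=\tr T^\dagger[a,\Omega]\ ,\qquad
\langle T,B\rangle_\Omega=\tr T^\dagger[b,\Omega]\ .
\end{align*}
Taking $T=B$ gives
$\langle B,A\rangle_\Omega=\tr([a,\rho])\tr(L_\sigma^\dagger\sigma)=0$. Taking
$T=C$ and using~\eqref{eq:commutators} and~\eqref{eq:score} gives
\begin{align*}
\langle C,A\rangle_\Omega=\tr L_\omega^\dagger\cE_\lambda([a,\Omega])
=\sqrt{\lambda}\,\tr L_\omega^\dagger[a,\omega]
=\sqrt{\lambda}\,\|C\|_\Omega^2\ ,
\end{align*}
and in the same way
$\langle C,B\rangle_\Omega=\sqrt{1-\lambda}\,\|C\|_\Omega^2$. Therefore
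\begin{align*}
0\leq\Big\|\frac{\mu}{\sqrt{\lambda}}A+\frac{1-\mu}{\sqrt{1-\lambda}}B-C
\Big\|_\Omega^2
=\frac{\mu^2}{\lambda}\|L_\rho\|_\rho^2
+\frac{(1-\mu)^2}{1-\lambda}\|L_\sigma\|_\sigma^2-\|L_\omega\|_\omega^2\ .
\end{align*}
Move the last term to the left, multiply by $1-r$, integrate over~$r$ and sum
over~$j$.
\end{proof}

\section{Quantum entropy power inequalities}

\begin{theorem}\label{thm:main}
Let $\rho,\sigma$ be arbitrary $n$-mode states and $0<\lambda,\mu<1$. Then,
with entropies in $[0,\infty]$,
\begin{align}
S(\rho\boxplus_\lambda\sigma)\geq
\mu\Big(S(\rho)+n\log\frac{\lambda}{\mu}\Big)
+(1-\mu)\Big(S(\sigma)+n\log\frac{1-\lambda}{1-\mu}\Big)\ .\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}[Proof for finite states]
Let $\omega=\rho\boxplus_\lambda\sigma$. For $t\geq0$, set
\begin{align*}
x=1+\frac{\mu}{\lambda}t\ ,\qquad y=1+\frac{1-\mu}{1-\lambda}t\ ,\qquad
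z=\lambda x+(1-\lambda)y=1+t\ ,\qquad\nu=\frac{\lambda x}{z}\ ,
\end{align*}
and consider the continuous function
\begin{align*}
\delta(t)=h_\omega(z)-\mu h_\rho(x)-(1-\mu)h_\sigma(y)\ .
\end{align*}
By Theorem~\ref{thm:debruijn}, for all but finitely many~$t$,
\begin{align*}
z\,\delta'(t)=K(\omega_z)-\frac{\mu^2}{\nu}K(\rho_x)
-\frac{(1-\mu)^2}{1-\nu}K(\sigma_y)\ .
\end{align*}
Lemma~\ref{lem:compat} says that $\omega_z=\rho_x\boxplus_\nu\sigma_y$, so
this is at most~$0$ by Theorem~\ref{thm:stam}. Hence $\delta$ is
nonincreasing. As $t\to\infty$, the three entropies tend to~$0$ by
Lemma~\ref{lem:loss}, while $z/x\to\lambda/\mu$ and
$z/y\to(1-\lambda)/(1-\mu)$. Thus
\begin{align*}
S(\omega)-\mu S(\rho)-(1-\mu)S(\sigma)=\delta(0)\geq
\lim_{t\to\infty}\delta(t)
=n\mu\log\frac{\lambda}{\mu}+n(1-\mu)\log\frac{1-\lambda}{1-\mu}\ ,
\end{align*}
which is~\eqref{eq:main}.
\end{proof}

It remains to remove the cutoff. We apply dominated convergence to
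eigenvalues, as in Simon's appendix to~\cite{LiebRuskai}.

\begin{proof}[Proof for arbitrary states]
We may assume that $\omega=\rho\boxplus_\lambda\sigma$ has finite entropy. Let
$s_k(\cdot)$ denote the $k$-th largest eigenvalue. By the min-max principle,
it is monotone and norm-continuous on positive trace-class operators.

Suppose that a sequence of input pairs satisfies~\eqref{eq:main} and converges
in trace norm. Suppose also that its outputs $\omega^{(i)}$ obey
\begin{align}
s_k(\omega^{(i)})\leq c\,s_k(\tau)\quad\text{for all }i,k\ ,\label{eq:dom}
\end{align}
for some constant~$c$ and some state~$\tau$ of finite entropy. Then the
limiting pair satisfies~\eqref{eq:main} as well. Indeed, write each entropy as
$\sum_k\eta(s_k)$ with $\eta(p)=-p\log p$. Fatou's lemma applies to the
inputs. Dominated convergence applies to the outputs, because $\eta$ increases
on $[0,1/e]$ and $\sum_k\eta(c\,s_k(\tau))$ converges.

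We use this twice. For an operator $0\leq F\leq I$, let $\rho^F$ and
$\sigma^F$ be the normalizations of $F\rho F$ and $F\sigma F$. Put
$\omega^F=\rho^F\boxplus_\lambda\sigma^F$ and
$\kappa_F=\tr(F\rho F)\tr(F\sigma F)$. Let $0<q<1$, and note that
$q^N\otimes q^N$ commutes with~$U$.

First take $F=P_Mq^N$ with $M$ large. The states $\rho^F,\sigma^F$ are finite,
so they satisfy~\eqref{eq:main}. Both $F\rho F$ and $F\sigma F$ are at most
$F^2\leq q^{2N}$, whence
\begin{align*}
\kappa_F\,\omega^F\leq\cE_\lambda(q^{2N}\otimes q^{2N})
=\tr(q^{2N})\,q^{2N}\ .
\end{align*}
As $M\to\infty$, we have $\kappa_F\to\kappa_{q^N}>0$. So~\eqref{eq:dom} holds
with the thermal state $\tau\propto q^{2N}$, and~\eqref{eq:main} follows for
the pair $(\rho^{q^N},\sigma^{q^N})$.

Now take $F=q^N$ and let $q\to1$. Then $\kappa_F\to1$ and
$(\rho^F,\sigma^F)\to(\rho,\sigma)$ in trace norm. Commuting $F\otimes F$
through~$U$ gives
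\begin{align*}
\kappa_F\,\omega^F
=F\,\tr_2\big[(I\otimes F)\,U(\rho\otimes\sigma)U^\dagger\,(I\otimes F)\big]F
\leq F\omega F\ .
\end{align*}
Also $s_k(F\omega F)=s_k(\omega^{1/2}F^2\omega^{1/2})\leq s_k(\omega)$.
So~\eqref{eq:dom} holds with $\tau=\omega$, and~\eqref{eq:main} follows
for~$(\rho,\sigma)$.
\end{proof}

\begin{corollary}[Quantum entropy power inequalities]
Inequalities~\eqref{eq:lin} and~\eqref{eq:exp} hold for all $n$-mode states
$\rho,\sigma$ and all $0<\lambda<1$.
\end{corollary}
\begin{proof}
The choice $\mu=\lambda$ in~\eqref{eq:main} gives~\eqref{eq:lin}. If an input
has infinite entropy, it follows that the output does too, and
\eqref{eq:exp} holds. Otherwise, let $E$ be the right side of~\eqref{eq:exp}
and choose $\mu=\lambda e^{S(\rho)/n}/E$. Both brackets in~\eqref{eq:main} are
then equal to $n\log E$, which gives~\eqref{eq:exp}.
\end{proof}

\begin{thebibliography}{99}
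\bibitem{Shannon} C.~E. Shannon, ``A mathematical theory of communication,''
\emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423, 623--656, 1948.
\bibitem{KS} R.~K\"onig and G.~Smith, ``The entropy power inequality for
quantum systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~1536--1548,
2014. arXiv:1205.3409.
\bibitem{DMG} G.~De~Palma, A.~Mari, and V.~Giovannetti, ``A generalization of
the entropy power inequality to bosonic quantum systems,'' \emph{Nature
Photonics}, vol.~8, pp.~958--964, 2014. arXiv:1402.0404.
\bibitem{Stam} A.~J. Stam, ``Some inequalities satisfied by the quantities of
information of Fisher and Shannon,'' \emph{Inform. Control}, vol.~2,
pp.~101--112, 1959.
\bibitem{Blachman} N.~M. Blachman, ``The convolution inequality for entropy
powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, pp.~267--271, 1965.
\bibitem{DT} G.~De~Palma and D.~Trevisan, ``The conditional entropy power
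inequality for bosonic quantum systems,'' \emph{Commun. Math. Phys.},
vol.~360, pp.~639--662, 2018. arXiv:1706.00440.
\bibitem{BM} S.~Beigi and H.~Mehrabi, ``Monotonicity of the von Neumann
entropy under quantum convolution,'' arXiv:2504.02206, 2025.
\bibitem{EPnI} OpenAI, ``The entropy photon-number inequality,'' preprint,
September 24, 2026, github.com/openai/math.
\bibitem{QX} H.~Qiu and X.~Xiong, ``Quantum sharp Young inequality,''
arXiv:2612.16469, 2026.
\bibitem{LR} A.~Lesniewski and M.~B. Ruskai, ``Monotone Riemannian metrics and
relative entropy on noncommutative probability spaces,'' \emph{J. Math.
Phys.}, vol.~40, pp.~5702--5724, 1999. arXiv:math-ph/9808016.
\bibitem{Lieb} E.~H. Lieb, ``Proof of an entropy conjecture of Wehrl,''
\emph{Commun. Math. Phys.}, vol.~62, pp.~35--41, 1978.
\bibitem{DTG} G.~De~Palma, D.~Trevisan, and V.~Giovannetti, ``Gaussian states
minimize the output entropy of the one-mode quantum attenuator,''
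arXiv:1605.00441, 2016.
\bibitem{HKV} S.~Huber, R.~K\"onig, and A.~Vershynina, ``Geometric
inequalities from phase space translations,'' arXiv:1606.08603, 2016.
\bibitem{VG} S.~Verd\'u and D.~Guo, ``A simple proof of the entropy-power
inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~2165--2166, 2006.
\bibitem{YJ} Y.~Yu and O.~Johnson, ``Concavity of entropy under thinning,''
arXiv:0904.1446, 2009.
\bibitem{LiebRuskai} E.~H. Lieb and M.~B. Ruskai, ``Proof of the strong
subadditivity of quantum-mechanical entropy,'' with an appendix by B.~Simon,
\emph{J. Math. Phys.}, vol.~14, pp.~1938--1941, 1973.
\end{thebibliography}
\end{document}
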